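\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\F}{{\rm F}}
\newcommand{\alg}{\textsf{Newton-GS}}
\DeclareMathOperator{\tr}{tr}

\title{Distributed Newton-Type Methods with\\ Gaussian Smoothing and Optimal Round Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton-type methods with compressed Hessians have condition-number-independent rates only near the solution. We determine how many communication rounds such a guarantee costs from an arbitrary starting point. Our class of objectives contains every empirical or population risk built from convex losses of low-dimensional linear predictions, log-sum-exp terms and maxima of affine functions. If each worker exchanges $R$ vectors in $\R^d$ per round, our method needs $\tO(\sqrt d+d/R)$ rounds. The condition number and the accuracy enter only through logarithms. The number of workers, the number of samples and the heterogeneity of the data do not enter at all. With $R=\sqrt d$, the method has the total communication of cutting-plane methods and the square root of their number of rounds, up to logarithms. It takes Newton steps on a Gaussian smoothing whose covariance tracks the inverse of the smoothed Hessian, and it learns this Hessian through lazy low-rank updates. Both terms of the bound are optimal, up to logarithms, for methods based on derivative evaluations.
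\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},
\end{equation}
in which worker $i$ holds the loss $f_i$. In each round a server broadcasts at most $R$ vectors in $\R^d$, and each worker answers with at most $R$ vectors. A gradient method has $R=1$, and Newton's method has $R\approx d$.

The reason to pay for curvature is to escape the condition number. Islamov, Qian, Hanzely, Safaryan and Richt\'arik \cite{N3PC} showed that many compressed and lazy Hessian updates achieve this once both the model and the Hessian estimates are accurate. Getting to that stage is the expensive part on an ill-conditioned problem. We ask how many rounds the whole computation needs if the condition number may appear only inside logarithms, and how the answer depends on $R$.

\subsection{Related work: from local to global independence of conditioning}

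Hessian learning was introduced in \cite{NL} and developed in \textsf{FedNL} \cite{FedNL} and \textsf{Newton-3PC} \cite{N3PC}. Their global variants, and the recent $O(k^{-2})$ method with compressed Hessians \cite{Reg}, depend polynomially on the conditioning or on $1/\eps$. Ball acceleration \cite{Ball} depends polynomially on the distance to the solution.

Two classical approaches have only logarithmic dependence. Cutting-plane methods \cite{Vaidya,TL} take $\tO(d)$ rounds with $R=1$. Interior-point methods for a sum of $m$ low-dimensional convex losses take $\tO(\sqrt m)$ steps \cite{LSZ}. Lewis weights reduce $\sqrt m$ to $\sqrt d$ for linear programs \cite{LS} and $\ell_1$ regression \cite{BLL}. Ghadiri et al.\ \cite{GLP} give a distributed version for linear programs, with total communication $\tO(nd^{3/2}+d^2)$ up to word size. For that special case this is less communication than ours. We are not aware of a $\sqrt d$ bound for losses with vector-valued predictions or for sums of log-sum-exp terms.

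For general Lipschitz convex functions, Bubeck et al.\ \cite{BJLLS} obtain $\tO(d^{1/3}\eps^{-2/3})$ rounds of polynomially many queries. This is no better than $d$ once $\eps\le1/d$. Building on \cite{Nem}, they also prove a lower bound of $\widetilde\Omega(\sqrt d)$ rounds.

\section{Motivation and Contributions}

The analysis in \cite{N3PC} works because the Hessian moves slowly in Frobenius norm, so a compressor can keep up with it. Far from the solution the true Hessian need not move slowly relative to its own size. We replace it by a smoothed Hessian that does.

\subsection{A global rate at every bandwidth}
Our method \alg{} needs $\tO(\sqrt d+d/R)$ rounds (Theorem~\ref{thm:main}). Rounds therefore fall in proportion to the bandwidth until $R=\sqrt d$, while each worker sends only $\tO(d)$ vectors in total. Only the average $f$ has to be convex. The server uses only averages of the workers' messages.

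\subsection{Stable Hessians and lazy compression}
The main new ingredient is a decoupling inequality (Lemma~\ref{lem:dec}). It implies that the smoothed Hessian responds to changes of the covariance through a well-conditioned positive definite operator. A spectrally accurate Hessian estimate is then enough to steer the covariance.

Several other ingredients are borrowed. The equations that we track are those of Gaussian variational inference \cite{OA}. Gaussians whose precision follows a smoothed Hessian appear in \cite{VON} and in bandit optimization \cite{LG,Bandit}. The $\cosh$ potential comes from robust interior-point methods \cite{LS,CLS}. Frobenius stability of Hessians is studied in \cite{LLV}, and lazy low-rank updates are used in \cite{JKLPS}. Our compressor is randomized subspace iteration \cite{HMT}, a form of which compresses gradients in \cite{PowerSGD}.

\subsection{Extensions}
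We treat nonsmooth losses. Under strong convexity and a Lipschitz Hessian, we also make the dependence on the accuracy an additive $\log(1/\eps)$ (Section~\ref{sec:ext}).

\subsection{Matching lower bounds}
A polyhedral instance with $O(d)$ pieces needs $\widetilde\Omega(\sqrt d)$ rounds, even with polynomially many full Hessians per round (Theorem~\ref{thm:lower}). The term $d/R$ is necessary by \cite{BHSW}.

\subsection{What is not proved}
We do not obtain the upper bound for arbitrary convex objectives, because Lemma~\ref{lem:dec} uses Assumption~\ref{asm}. The lower bounds concern methods based on derivative evaluations, and not protocols that may send raw data. As in \cite{N3PC}, we count real numbers and use exact arithmetic. The logarithmic factors are not optimized, and we report no experiments.

\section{Gaussian Hessians and Their Compression}\label{sec:tools}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\langle\cdot,\cdot\rangle$ for the Euclidean and trace inner products. Throughout, $z\sim N(0,I_d)$.

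\begin{assumption}\label{asm}
Each $f_i$ is $C^2$ with bounded Hessian. There are a measure $\nu$ and measurable matrices $0\preceq D_\theta(x)\preceq B_\theta$ such that
\[
\nabla^2f(x)=\int D_\theta(x)\,d\nu(\theta),\qquad \int\tr B_\theta\,d\nu(\theta)\le\Lambda .
\]
For some $1\le r\le d$, every $\theta$ satisfies either $\operatorname{rank}B_\theta\le r$, or $B_\theta\preceq rD_\theta(x)$ for all $x$.
\end{assumption}

The method needs $r$ and $\Lambda$, but not the decomposition. Our bounds are polynomial in $r$ and polylogarithmic in $\Lambda$. Averaging functions preserves both parameters.

\begin{example}[Low-dimensional predictions]\label{ex:erm}
Let $f(x)=\E_\theta\,\phi_\theta(X_\theta x)$, with $X_\theta\in\R^{r\times d}$, $\|X_\theta\|\le1$, and $\phi_\theta$ convex, $C^2$ and $\beta$-smooth. Take $B_\theta=\beta X_\theta^\top X_\theta$ and $\Lambda=r\beta$. Logistic regression and convex quadratics have $r=1$.
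\end{example}

\begin{example}[Log-sum-exp]\label{ex:lse}
The function $\sigma\ln\sum_{j=1}^N\exp((a_j^\top x-b_j)/\sigma)$ has Hessian
\[
\frac1\sigma\sum_{j<l}p_jp_l(a_j-a_l)(a_j-a_l)^\top,
\]
where $p$ is the softmax vector. Hence $r=1$ and $\Lambda\le N^2\max_j\|a_j\|^2/\sigma$. This covers multiclass cross-entropy, with polylogarithmic dependence on the number of classes.
\end{example}

Both objectives in the experiments of \cite{N3PC} thus have $r=1$.

Fix an accuracy $\eps$ and a radius $\rho$ such that some point $u$ satisfies
\begin{equation}\label{eq:u}
\|u\|\le\rho,\qquad f(u)\le\inf f+\eps .
\end{equation}
We rescale $x$ so that $\rho=1$, which replaces $\Lambda$ by $\Lambda\rho^2$. Increasing $\Lambda$ if necessary, we assume $\eps\le\Lambda$.

\begin{definition}[States]
A \emph{state} is a triple $(t,x,C)$ with $0<t\le4d/\eps$, $x\in\R^d$ and $C\in\R^{d\times d}$ invertible. With $F_t(x):=tf(x)+\frac12\|x\|^2$, put
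\[
g:=C^\top\E\nabla F_t(x+Cz),\qquad J(z):=C^\top\nabla^2F_t(x+Cz)\,C,\qquad A:=\E J(z).
\]
The state is \emph{central} if $g=0$, and \emph{regular} if $\|A-I\|\le\frac12$.
\end{definition}

Regularity says that the covariance $CC^\top$ is close to the inverse of the smoothed Hessian. Since $C^\top C\preceq A$, a regular state has $\|C\|^2\le\frac32$. Define
\[
\ell:=8\ln(13d\Lambda/\eps),\qquad \kappa:=2r\ell\ge40 .
\]

\begin{lemma}[Decoupling]\label{lem:dec}
At a regular state, every $\Delta\in\R^{d\times d}$ satisfies
\[
\E\big[(\Delta z)^\top J(z)\,\Delta z\big]\le\kappa\|\Delta\|_\F^2 .
\]
\end{lemma}

If $J$ were independent of $z$, the left side would be at most $\frac32\|\Delta\|_\F^2$. The lemma says that the dependence costs only a factor $O(r\ell)$.

\begin{definition}[Compression pass]\label{def:pass}
Let $\widetilde A$ be a symmetric target, $H$ a symmetric estimate, and $M:=\widetilde A-H$. Draw a standard Gaussian matrix $\Omega\in\R^{d\times R}$. Let $V$ be an orthonormal basis of the range of $M^q\Omega$, and put $P:=VV^\top$. The pass returns
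\[
H^+:=H+PM+MP-PMP
\]
and the \emph{gain} $\|MV\|_\F^2$.
\end{definition}

If $\widetilde A$ is an average of the workers' matrices, a pass takes $q+1$ rounds of $R$ Hessian--vector products. One more broadcast, of $MV$, gives $H^+$ to all workers.

\begin{lemma}[Compression]\label{lem:pass}
Let $1\le R\le d$ and $M^+:=\widetilde A-H^+$. Then $\|M^+\|_\F^2\le\|M\|_\F^2-\|MV\|_\F^2$. If $0<p<1$ and $q\ge3\log_2(2d/p)$, then with probability at least $1-2p$,
\begin{equation}\label{eq:cert}
\|M^+\|\le4\|MV\|_\F/\sqrt R .
\end{equation}
\end{lemma}

So a pass either removes much of the Frobenius error or certifies a small spectral error.

\section{\alg: Newton's Method with Gaussian Smoothing}\label{sec:method}

\subsection{General technique for following the Hessian}
The method increases $t$ geometrically and stays near central, regular states. At such states the optimality gap is $O(d/t+\eps)$. The matrix $H$ estimates $A$ in the moving coordinates given by $C$. The covariance shrinks where $H$ is too large and grows where $H$ is too small, with priority given to the worst directions. The parameters are
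\begin{gather*}
\lambda:=4\ln(8d),\qquad \gamma:=\frac1{72\lambda\kappa},\qquad \delta:=\frac\gamma{3\kappa},\qquad \eta:=\frac{\delta}{20\sqrt{\kappa d}},\qquad t_k:=\frac{\delta\,e^{k\eta}}{4\Lambda\sqrt d},\\
K:=\min\{k:t_k\ge3d/\eps\},\qquad S:=K+\lfloor384K\sqrt d/R\rfloor,\qquad q:=\lceil3\log_2(4dS/\xi)\rceil,
\end{gather*}
where $\xi\in(0,1)$ is the failure probability. Note that $t_K\le4d/\eps$.

\begin{algorithm}[H]
\caption{\alg{} (Newton's method with Gaussian smoothing)}
\begin{algorithmic}[1]
\STATE \textbf{Initialize} $x^0=0$ and $C^0=H^0=I$
\FOR{$k=0,\dots,K-1$}
\STATE \textbf{on} all nodes: $\widehat G=\sinh(\lambda(H^k-I))$ and $\Delta^k=\delta\widehat G/\|\widehat G\|_\F$ (zero if $\widehat G=0$)
\STATE \textbf{on} all nodes: $C^{k+1}=C^k\exp(-\Delta^k)$
\STATE From $x^k$, take $\lceil\log_2(4\sqrt\kappa)\rceil$ steps $x\leftarrow x-C^{k+1}\widetilde g(t_{k+1},x,C^{k+1})$ to obtain $x^{k+1}$
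\STATE From $H^k$, run passes with target $\widetilde A^{k+1}:=\widetilde A(t_{k+1},x^{k+1},C^{k+1})$ until one has gain at most $R\gamma^2/64$; let $H^{k+1}$ be the output of that pass
\ENDFOR
\STATE \textbf{Return} $x^K$ (abort if more than $S$ passes are needed in total)
\end{algorithmic}
\end{algorithm}

\subsection{Flexible computation of the smoothed derivatives}
Both $g$ and $A$ are averages of terms that the workers compute locally. The Gaussian integrals need not be exact. We require only that the aggregates $\widetilde g$ and $\widetilde A$ satisfy
\begin{equation}\label{eq:inexact}
\|\widetilde g-g\|\le\delta/4,\qquad\|\widetilde A-A\|_\F\le\delta,
\end{equation}
where $\widetilde A$ is symmetric and stays fixed during one execution of line 6. At a regular state, $\|J(z)\|\le\frac32(1+t\Lambda)$ for all $z$. By Chebyshev's inequality, averages over $\operatorname{poly}(d,\Lambda/\eps,1/\xi)$ Gaussian samples therefore satisfy \eqref{eq:inexact} throughout the run, at an additional failure probability of $\xi$. Sampling needs no extra communication.

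\subsection{Global convergence theory}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm}, \eqref{eq:u} and \eqref{eq:inexact} hold, and let $1\le R\le d$. With probability at least $1-\xi$, \alg{} returns a point with $f(x^K)\le f(u)+\eps$. It uses
\[
O\Big(r^{5/2}\Big(\sqrt d+\frac dR\Big)\,\ell^{9/2}\log\frac{d\ell}{\xi}\Big)
\]
rounds of at most $R$ vectors per worker in each direction. In the original scale, $\ell=8\ln(13d\Lambda\rho^2/\eps)$.
\end{theorem}

The proof has two stages. The first describes how central states move. By strong convexity and the implicit function theorem, each pair $(t,C)$ has a unique central point $\bar x(t,C)$, which depends smoothly on $(t,C)$.

\begin{lemma}[Central states]\label{lem:central}
At a central regular state,
\begin{equation}\label{eq:gap}
\E F_t(x+Cz)\le tf(u)+2d,\qquad\|x\|\le4\sqrt d .
\end{equation}
Consider a curve of central states through it with $\dot t=\eta t$ and $\dot C=-C\Delta$, where $\Delta$ is symmetric and $\|\Delta\|_\F\le\delta$. Then
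\[
\|C^{-1}\dot x\|\le\tfrac32\sqrt\kappa\,\delta,\qquad \dot A=-\mathcal L\Delta+\eta W .
\]
Here $\|W\|_\F\le\frac92\sqrt{\kappa d}$, and $\mathcal L$ is a self-adjoint operator on symmetric matrices with spectrum in $[\frac12,2\kappa]$.
\end{lemma}

The second stage shows that the estimate $H^k$ steers the covariance well enough. Write $\bar x^k:=\bar x(t_k,C^k)$, $A^k:=A(t_k,\bar x^k,C^k)$ and $\widetilde A^0:=I$. Define the Lyapunov function
\[
\Phi^k:=\tr\cosh\big(\lambda(A^k-I)\big).
\]

\begin{lemma}[Invariants]\label{lem:inv}
As long as every pass satisfies \eqref{eq:cert}, we have
\[
\Phi^k\le4d,\quad\|(C^k)^{-1}(x^k-\bar x^k)\|\le\delta,\quad\|\widetilde A^k-A^k\|_\F\le\frac\gamma3,\quad\|H^k-\widetilde A^k\|\le\frac\gamma2 .
\]
Moreover, $\|\widetilde A^{k+1}-\widetilde A^k\|_\F\le2\gamma$.
\end{lemma}

\section{Extensions to Nonsmooth Losses and a Fast Final Phase}\label{sec:ext}

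\begin{corollary}[Nonsmooth losses]\label{cor:nonsmooth}
Let each $f_i$ be an average of terms $\phi_\theta(X_\theta x)$ with $\|X_\theta\|\le1$. Let each $\phi_\theta$ be either a convex $G$-Lipschitz function on $\R^r$, or a maximum of at most $N$ affine functions with slopes of norm at most $G$. Suppose that $f$ has a minimizer of norm at most $\rho$. Then a $2\eps$-minimizer can be found with probability $1-\xi$ in
\[
r^{5/2}(\sqrt d+d/R)\operatorname{polylog}(d,N,G\rho/\eps,1/\xi)\quad\text{rounds}.
\]
\end{corollary}

\begin{corollary}[Final phase]\label{cor:local}
Let Assumption~\ref{asm} hold, and let $f$ be $\mu$-strongly convex with $L_*$-Lipschitz Hessian and minimizer $x^*$, where $\|x^*\|\le\rho=1$. Run \alg{} with accuracy $\eps_0:=\min\{\mu/10,\ \mu^3/(2500L_*^2)\}$. Then iterate
\[
y^0=x^K,\qquad y^{j+1}=y^j-t_KC^K(C^K)^\top\nabla f(y^j),
\]
which costs one vector per round. With probability at least $1-\xi$, $\|y^j-x^*\|\le2^{-j}$ for all $j$.
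\end{corollary}

\section{Lower Bounds}\label{sec:lower}

A \emph{derivative method} chooses at most $Q$ points in each round, possibly at random. It then learns the value and all derivatives of $f$ at these points.

\begin{theorem}\label{thm:lower}
For every $d\ge30$ there is a family of functions satisfying Assumption~\ref{asm} and \eqref{eq:u}, with $r=1$ and $\Lambda\rho^2/\eps\le d^{O(1)}$, that has the following property. Suppose a derivative method uses $T$ rounds, where
\[
(T+1)\lceil\log_2(4Qd)\rceil\le\lfloor\sqrt{d/30}\rfloor .
\]
Then on some member of the family its output is not a $2\eps$-minimizer, with probability at least $\frac34$.
\end{theorem}

The instance is a chain in the style of \cite{Nem}, shielded by a wall as in \cite{BJLLS}. Our wall is just a simplex, which keeps the instance inside Assumption~\ref{asm}.

For the second term, suppose that each vector received by the server is a linear combination of gradients and Hessian--vector products of $f$, specified before the round. On a quadratic, one matrix--vector product supplies such a vector. Braverman et al.\ \cite{BHSW} show that a randomized algorithm needs $\widetilde\Omega(d)$ products to minimize all quadratics of condition number $d^{O(1)}$ to relative accuracy $d^{-O(1)}$ with high constant probability. Hence $\widetilde\Omega(d/R)$ rounds are necessary.

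The sampled version of \alg{} belongs to both models. So for $r=O(1)$, $\Lambda\rho^2/\eps=\operatorname{poly}(d)$ and polynomially many evaluations per round, the round complexity of such methods is $\widetilde\Theta(\sqrt d+d/R)$ for every $R$.

\appendix
\part*{Appendix}

\section{Deferred Proofs from Section \ref{sec:tools}}

\subsection{Proof of Lemma \ref{lem:dec}: Decoupling}
Write $J=C^\top C+\int J_\theta\,d\nu$, where $J_\theta(z):=tC^\top D_\theta(x+Cz)C$. Put $A_\theta:=\E J_\theta$.

For each $\theta$ there is a scalar function $w\ge0$ such that
\[
J_\theta(z)\preceq w(z)A_\theta\quad\text{almost surely},\qquad\E w\le r .
\]
If $B_\theta\preceq rD_\theta$, take $w=r$. Otherwise $A_\theta$ has rank at most $r$, and its range almost surely contains that of $J_\theta(z)$. In this case take $w=\tr(A_\theta^\dagger J_\theta)$, whose mean is $\operatorname{rank}A_\theta$.

Let $Y:=(\Delta z)^\top A_\theta\Delta z$ and $\mathcal E:=\{Y>\ell\,\E Y\}$. If $\E Y>0$, then $Y/\E Y$ is a convex combination of $\chi^2_1$ variables, and Jensen's inequality gives $\E\exp(Y/(4\E Y))\le\sqrt2$. Thus $\Pr(\mathcal E)\le\sqrt2e^{-\ell/4}$, which also holds if $\E Y=0$.

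Outside $\mathcal E$ we have $(\Delta z)^\top J_\theta\Delta z\le w\,\ell\,\E Y$. On $\mathcal E$ we use $\|J_\theta\|\le\frac32t\tr B_\theta$, the Cauchy--Schwarz inequality, and $\E\|\Delta z\|^4\le3\|\Delta\|_\F^4$. This gives
\[
\E[(\Delta z)^\top J_\theta\Delta z]\le r\ell\tr(\Delta^\top A_\theta\Delta)+\tfrac32\sqrt3\,2^{1/4}\,t\,e^{-\ell/8}\tr(B_\theta)\,\|\Delta\|_\F^2 .
\]
Integrate over $\theta$, add the term $C^\top C$, and use $t\le4d/\eps$ and $e^{-\ell/8}=\eps/(13d\Lambda)$. We obtain
\[
\E[(\Delta z)^\top J\Delta z]\le r\ell\tr(\Delta^\top A\Delta)+\|\Delta\|_\F^2\le\kappa\|\Delta\|_\F^2 .\tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{lem:pass}: Compression}
We have $M^+=(I-P)M(I-P)$. Hence $\|M^+\|_\F^2\le\|M(I-P)\|_\F^2=\|M\|_\F^2-\|MV\|_\F^2$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $M$. Write its eigendecomposition as $M=U_1\Sigma_1U_1^\top+U_2\Sigma_2U_2^\top$, where $\Sigma_1$ holds the $R$ eigenvalues of largest modulus. The matrices $\Omega_j:=U_j^\top\Omega$ are standard Gaussian. Put $Z:=\Omega_2\Omega_1^{-1}$.

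By Markov's inequality, $\|\Omega_2\|_\F^2\le dR/p$ with probability at least $1-p$. Each row of $\Omega_1^{-1}$ has norm distributed as $1/|N(0,1)|$. So $\|\Omega_1^{-1}\|\le R^{3/2}/p$ with probability at least $1-p$. On both events, $1+\|Z\|\le(2d/p)^3\le2^q$.

\emph{The remaining error.} The range of $X:=M^q\Omega\Omega_1^{-1}U_1^\top$ lies in that of $P$, and
\[
M^q-X=U_2\Sigma_2^q(U_2^\top-ZU_1^\top).
\]
For a unit vector $v$ with $Pv=0$, Jensen's inequality gives
\[
\|Mv\|^q\le\|M^qv\|=\|(M^q-X)^\top v\|\le(2\sigma_R)^q .
\]
Therefore $\|M^+\|\le2\sigma_R$. If $\sigma_R=0$, we are done.

\emph{The gain.} Let $\sigma_R>0$ and $w=\Omega c$ with $c\ne0$. Then $\|w\|\le(1+\|Z\|)\|\Omega_1c\|$, so
\[
\|M^qw\|\ge\sigma_R^q\|\Omega_1c\|\ge(\sigma_R/2)^q\|w\| .
\]
In particular, $V$ has $R$ columns. The sequence $\|M^jw\|$ is log-convex in $j$, so $\|M^{q+1}w\|\ge(\sigma_R/2)\|M^qw\|$. Thus every column of $MV$ has norm at least $\sigma_R/2$. This proves \eqref{eq:cert}.\hfill$\square$

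\section{Deferred Proofs from Section \ref{sec:method} (\alg)}

\subsection{Auxiliary lemmas}
For vector fields $v,w$ on $\R^d$, put $(v,w)_J:=\E[v(z)^\top J(z)w(z)]$ and $\|v\|_J^2:=(v,v)_J$. At a regular state, a constant field $h$ satisfies $\frac12\|h\|^2\le\|h\|_J^2\le\frac32\|h\|^2$. Lemma~\ref{lem:dec} states that $\|\Delta z\|_J\le\sqrt\kappa\|\Delta\|_\F$.

Consider a curve of states with $\dot t=\tau t$, $\dot x=Ch$ and $\dot C=-C\Delta$, where $\Delta$ is symmetric. For symmetric $G$, Gaussian integration by parts gives
\[
\langle G,A\rangle=\E\langle C^\top\nabla F_t(x+Cz),Gz\rangle .
\]
We may differentiate this expression and $g$ under the expectation, because $\nabla^2f$ is bounded and continuous. The result is
\begin{align}
\dot g&=-\Delta g+\E[J(z)(h-\Delta z)]+\tau(g-C^\top x),\label{eq:dg}\\
\langle G,\dot A\rangle&=-\tr(G\Delta A)+(h-\Delta z,Gz)_J+\tau\langle G,A-C^\top C\rangle.\label{eq:dA}
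\end{align}

\begin{lemma}\label{lem:ball}
Let $(t,\bar x,C)$ be a state whose matrix $\bar A$ satisfies $\|\bar A-I\|\le\frac14$. Let $x=\bar x+Ch$ with $\|h\|\le2\sqrt\kappa\,\delta$. Then $(t,x,C)$ is regular, and
\[
\|A(t,x,C)-\bar A\|_\F\le\sqrt{3\kappa/2}\,\|h\|\le\gamma .
\]
\end{lemma}
\begin{proof}
Move along the segment from $\bar x$ to $x$. While the state is regular, \eqref{eq:dA} with $\Delta=0$ and $\tau=0$ gives $\|\dot A\|_\F\le\sqrt{3\kappa/2}\,\|h\|\le3\kappa\delta=\gamma$. Since $\gamma<\frac14$, regularity is never lost.
\end{proof}

\begin{lemma}\label{lem:sinh}
Let $X,Y$ be symmetric, with $\tr\cosh X\ge3d$ and $\|X-Y\|\le\alpha\le\frac14$. Then
\[
\|\sinh X-\sinh Y\|_\F\le3\alpha\|\sinh X\|_\F .
\]
\end{lemma}
\begin{proof}
Weyl's inequality gives $\|e^Y\|_\F\le e^\alpha\|e^X\|_\F$. Apply H\"older's inequality for Schatten norms to
\[
e^X-e^Y=\int_0^1e^{sX}(X-Y)e^{(1-s)Y}ds .
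\]
This gives $\|e^X-e^Y\|_\F\le\alpha e^\alpha\|e^X\|_\F\le2\alpha e^\alpha\|\cosh X\|_\F$. The same bound holds for $-X,-Y$, and hence for $\sinh X-\sinh Y$. Finally, $\|\cosh X\|_\F^2\ge9d$, so $\|\sinh X\|_\F^2=\|\cosh X\|_\F^2-d\ge\frac89\|\cosh X\|_\F^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:central}}
Put $X:=x+Cz$. By convexity, $g=0$ and integration by parts,
\[
\E F_t(X)\le F_t(u)+\E\langle\nabla F_t(X),X-u\rangle=F_t(u)+\tr A\le tf(u)+2d .
\]
Jensen's inequality gives $F_t(x)\le\E F_t(X)$. Also $t(f(u)-f(x))\le t\eps\le4d$. Hence $\|x\|^2\le12d$, which proves \eqref{eq:gap}.

Along a central curve, \eqref{eq:dg} gives $h=h_1+h_2$, where
\[
h_1:=A^{-1}\E[J(z)\Delta z],\qquad h_2:=\eta A^{-1}C^\top x .
\]
Let $\Pi$ be the $(\cdot,\cdot)_J$-orthogonal projection onto the complement of the constant fields. The vector $h_1$ is the projection of $\Delta z$ onto the constants. Hence $h_1-\Delta z=-\Pi(\Delta z)$ and $\|h_1\|_J\le\sqrt\kappa\,\delta$. Since $C^\top C\preceq A$, we have $\|h_2\|_J\le\eta\|x\|\le4\eta\sqrt d$. Therefore
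\[
\|h\|\le\sqrt2\,\big(\sqrt\kappa\,\delta+4\eta\sqrt d\big)\le\tfrac32\sqrt\kappa\,\delta .
\]
Now \eqref{eq:dA} reads $\dot A=-\mathcal L\Delta+\eta W$, with
\begin{align*}
\langle G,\mathcal L\Delta\rangle&:=\tr(G\Delta A)+(\Pi(\Delta z),\Pi(Gz))_J,\\
\langle G,W\rangle&:=(h_2/\eta,Gz)_J+\langle G,A-C^\top C\rangle .
\end{align*}
The first form is symmetric in $G$ and $\Delta$. By Lemma~\ref{lem:dec}, its value at $G=\Delta$ lies between $\frac12\|\Delta\|_\F^2$ and $(\frac32+\kappa)\|\Delta\|_\F^2$. The same lemma gives $\|W\|_\F\le4\sqrt{\kappa d}+\frac32\sqrt d\le\frac92\sqrt{\kappa d}$.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:inv}}
Note first that $\Phi^k\le4d$ implies $\|A^k-I\|\le\ln(8d)/\lambda=\frac14$.

\emph{Base case.} We have $\|A^0-I\|_\F\le t_0\Lambda\le\delta$. This gives the first and third claims, and the fourth holds because $H^0=\widetilde A^0$. Since $f$ is $\Lambda$-smooth, $\|\nabla f(u)\|^2\le2\Lambda\eps\le2\Lambda^2$. Hence
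\[
\|\E\nabla f(z)\|\le\Lambda(\sqrt2+1+\sqrt d)\le4\Lambda\sqrt d .
\]
The function $x\mapsto\E F_{t_0}(x+z)$ is $1$-strongly convex, and its gradient at $0$ has norm at most $4t_0\Lambda\sqrt d=\delta$. So $\|\bar x^0\|\le\delta$.

\emph{Movement.} Assume the claims at step $k$. For $s\in[0,1]$, consider the central states with $t=e^{s\eta}t_k$ and $C=C^k\exp(-s\Delta^k)$. Call their matrices $A(s)$. While they are regular, Lemma~\ref{lem:central} gives $\|\dot A\|_\F\le2\kappa\delta+\delta/4\le\gamma$. They therefore remain regular, and
\begin{equation}\label{eq:move}
\|A(s)-A^k\|_\F\le\gamma\qquad\text{for all }s\in[0,1].
\end{equation}

\emph{The Lyapunov function.} If $\Phi^k\le3d$, then Weyl's inequality and \eqref{eq:move} give $\Phi^{k+1}\le3de^{\lambda\gamma}\le4d$.

Otherwise, put $G(s):=\sinh(\lambda(A(s)-I))$, and note that $G(0)\ne0$. Both $A(s)$ and $H^k$ are within $\gamma$ of $A^k$ in spectral norm. By Lemma~\ref{lem:sinh} with $\alpha=\lambda\gamma=1/(72\kappa)$, both $G(s)$ and $\widehat G$ are within $\|G(0)\|_\F/(24\kappa)$ of $G(0)$ in Frobenius norm. Hence
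\[
\|G(s)-\widehat G\|_\F\le\frac{\|\widehat G\|_\F}{8\kappa}.
\]
Lemma~\ref{lem:central} now yields
\[
\langle G(s),\mathcal L\widehat G\rangle\ge\Big(\frac12-\frac{2\kappa}{8\kappa}\Big)\|\widehat G\|_\F^2,\qquad\langle G(s),W\rangle\le5\sqrt{\kappa d}\,\|\widehat G\|_\F .
\]
Consequently,
\[
\frac{d}{ds}\tr\cosh(\lambda(A(s)-I))=\lambda\langle G(s),\dot A\rangle\le\lambda\|\widehat G\|_\F\Big(-\frac\delta4+5\eta\sqrt{\kappa d}\Big)=0 .
\]
In both cases, $\Phi^{k+1}\le4d$.

\emph{The model.} By Lemma~\ref{lem:central} and $\|\exp(s\Delta^k)\|\le e^\delta$,
\[
\|(C^{k+1})^{-1}(x^k-\bar x^{k+1})\|\le e^\delta\big(\delta+\tfrac32\sqrt\kappa\,\delta\big)\le2\sqrt\kappa\,\delta .
\]
Use the coordinates $x=\bar x^{k+1}+C^{k+1}h$. The exact step $h\mapsto h-g$ fixes $0$ and has Jacobian $I-A$. By Lemma~\ref{lem:ball}, it is a $\frac12$-contraction on the ball $\|h\|\le2\sqrt\kappa\,\delta$. An inexact step thus gives $\|h^+\|\le\|h\|/2+\delta/4$ and stays in this ball. After $\lceil\log_2(4\sqrt\kappa)\rceil$ steps, $\|h\|\le\delta$.

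\emph{The Hessian.} Lemma~\ref{lem:ball} and \eqref{eq:inexact} give
\[
\|\widetilde A^{k+1}-A^{k+1}\|_\F\le\big(\sqrt{3\kappa/2}+1\big)\delta\le\gamma/3 .
\]
With \eqref{eq:move}, this gives $\|\widetilde A^{k+1}-\widetilde A^k\|_\F\le2\gamma$. Finally, the stopping rule and \eqref{eq:cert} give $\|H^{k+1}-\widetilde A^{k+1}\|\le\gamma/2$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}
Each pass uses fresh randomness. By Lemma~\ref{lem:pass} with $p=\xi/(2S)$, all of the at most $S$ passes satisfy \eqref{eq:cert} with probability at least $1-\xi$. We work on this event.

\emph{Number of passes.} We follow the squared Frobenius distance between the target and the estimate. It starts at $0$, and no pass increases it. When the target changes, the distance is at most $\gamma\sqrt d/2$ and the target moves by at most $2\gamma$. The squared distance therefore grows by at most $2\gamma^2\sqrt d+4\gamma^2\le6\gamma^2\sqrt d$.

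Every pass that does not end line 6 lowers the squared distance by more than $R\gamma^2/64$. So there are at most $384K\sqrt d/R$ such passes, and at most $K$ others. The method does not abort.

\emph{Accuracy.} By Lemma~\ref{lem:ball}, the states on the segment from $\bar x^K$ to $x^K$ are regular. Jensen's inequality, Taylor's theorem and \eqref{eq:gap} give
\[
t_Kf(x^K)\le\E F_{t_K}(x^K+C^Kz)\le t_Kf(u)+2d+\tfrac34\delta^2 .
\]
Since $t_K\ge3d/\eps$, we conclude that $f(x^K)\le f(u)+\eps$.

\emph{Rounds.} There are $O(K\log\kappa+Sq)$ rounds. We have $1/\eta=O(\lambda\kappa^{5/2}\sqrt d)$ and $\ln(t_K/t_0)=O(\ell)$. Hence $K=O(r^{5/2}\ell^{9/2}\sqrt d)$. Finally, $S=O(K(1+\sqrt d/R))$ and $q=O(\log(d\ell/\xi))$.\hfill$\square$

\section{Deferred Proofs from Section \ref{sec:ext}}

\subsection{Proof of Corollary \ref{cor:nonsmooth}}
Convolve each loss on $\R^r$ with $N(0,\sigma^2I_r)$, where $\sigma=\eps/(G\sqrt r)$. The result is $(G/\sigma)$-smooth. Replace each maximum by its log-sum-exp with $\sigma=\eps/\ln(2N)$. The new objective $\widetilde f$ satisfies $f\le\widetilde f\le f+\eps$. By Examples~\ref{ex:erm} and~\ref{ex:lse}, it satisfies Assumption~\ref{asm} with
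\[
\Lambda\le\big(r^{3/2}+N^2\ln(2N)\big)G^2/\eps .
\]
The given minimizer $u$ of $f$ satisfies \eqref{eq:u} for $\widetilde f$. Theorem~\ref{thm:main} gives $f(x^K)\le\widetilde f(u)+\eps\le f(u)+2\eps$.\hfill$\square$

\subsection{Proof of Corollary \ref{cor:local}}
Take $u=x^*$. Write $t=t_K$, $C=C^K$, $A=A(t,x^K,C)$ and $a:=\sqrt{\eps_0/\mu}$. By Lemma~\ref{lem:ball}, $\|A-I\|\le\frac14+\gamma\le0.3$. Since $A\succeq t\mu C^\top C$, we have $\|C\|^2\le3/(2t\mu)$ and $\E\|Cz\|\le a/\sqrt2$. Strong convexity gives $\|x^K-x^*\|\le\sqrt2\,a$.

For $\|y-x^*\|\le\sqrt6\,a$, it follows that
\[
\|tC^\top\nabla^2f(y)C-A\|\le\|C\|^2(1+4.6\,tL_*a)\le\frac{\eps_0}{2\mu}+\frac{7L_*a}{\mu}\le0.2 .
\]
So $\|tC^\top\nabla^2f(y)C-I\|\le\frac12$ on this ball. Taylor's theorem then gives
\[
\|C^{-1}(x^K-x^*)\|^2\le4t\big(f(x^K)-f(x^*)\big)\le4t\eps_0 .
\]
The ellipsoid $\|C^{-1}(y-x^*)\|^2\le4t\eps_0$ lies inside the ball. On it, each step at least halves $\|C^{-1}(y-x^*)\|$. Hence $\|y^j-x^*\|\le2^{-j}\sqrt6\,a\le2^{-j}$.\hfill$\square$

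\section{Deferred Proof from Section \ref{sec:lower}}

\subsection{Proof of Theorem \ref{thm:lower}}
\emph{The family.} Let $k:=\lfloor\sqrt{d/30}\rfloor$, $b_j:=30(k+1-j)$ and $b:=b_1$. Choose distinct indices $a_1,\dots,a_k\in\{1,\dots,d\}$ uniformly at random. For $1\le m\le k$, define
\[
h_m(x):=\max\Big\{0,\ \ \max_{j\le m}(b_j-x_{a_j}),\ \ \max_i(-3bx_i),\ \ 3b\Big(\frac1d\sum_ix_i-1\Big)\Big\}.
\]
Call the second group of pieces the \emph{chain}, and the last two groups the \emph{wall}. Let $f_m$ be the convolution of $h_m$ with a product of identical smooth even bump densities, scaled to be supported in the ball of radius $1/(3b)$. The objective is $f:=f_k$, and every worker holds it.

Since $h_k$ is convex and $3b$-Lipschitz, $0\le h_k\le f\le h_k+1$. The point $u:=\sum_jb_je_{a_j}$ has $\|u\|\le\sum_jb_j\le d$ and $h_k(u)=0$. So \eqref{eq:u} holds with $\rho=d$ and $\eps=1$.

We next check Assumption~\ref{asm}. Differentiating the kernel once gives $\nabla^2f\preceq\beta I$ with $\beta=d^{O(1)}$. Let $\mathcal K$ be the cone generated by the matrices $vv^\top$, where $v$ is a normalized nonzero difference of two slopes of $h_k$. It has $O(d^2)$ generators and is therefore closed. The function $h_k$ is a uniform limit of log-sum-exp functions, so Example~\ref{ex:lse} shows that $\nabla^2f(x)\in\mathcal K$. Choose the nonnegative coefficients of least norm, which are measurable in $x$. Each is at most $\beta$. Thus Assumption~\ref{asm} holds with $r=1$ and $\Lambda=O(d^2\beta)$.

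\emph{What a query reveals.} Let $\mathcal R:=\{y:\min_iy_i>-1,\ \sum_iy_i<2d\}$. Outside $\mathcal R$, the wall is at least $3b$ and dominates every chain piece.

Call $x$ \emph{relevant} if the unit ball around $x$ meets $\mathcal R$. A relevant point satisfies $x_i\ge-2$ for all $i$ and $\sum_i(x_i+2)\le5d$. Hence at most $d/4$ of its coordinates are $18$ or larger.

Suppose that $x$ is relevant and $x_{a_j}<18$ for some $j\le m$. On the unit ball around $x$, piece $j$ of the chain exceeds $b_j-19$, and all later pieces are at most $b_j-27$. Therefore
\begin{equation}\label{eq:hide}
f=f_m\ \text{ in a neighborhood of }x,\qquad f(x)\ge12 .
\end{equation}
Both conclusions also hold, for every $m$, if $x$ is not relevant.

\emph{Counting rounds.} Fix the randomness of the method, and put $s:=\lceil\log_2(4Qd)\rceil$. Treat the output as a query in round $T+1$. Consider the simulated run in which round $\tau$ is answered with $f_{\tau s}$. Its queries in round $\tau$ depend only on $a_1,\dots,a_{(\tau-1)s}$.

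Call such a query \emph{lucky} if it is relevant and $x_{a_j}\ge18$ for all $(\tau-1)s<j\le\tau s$. Each new index is uniform among at least $d/2$ coordinates. So a query is lucky with probability at most $2^{-s}$. Some query is lucky with probability at most $(T+1)Q2^{-s}\le\frac14$.

If no query is lucky, then \eqref{eq:hide} shows by induction that the real and simulated runs coincide. It also shows that the output has value at least $12$, whereas $\inf f\le1$. Averaging over the randomness of the method yields one member of the family on which it fails with probability at least $\frac34$.\hfill$\square$

\end{document}
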